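# A Short Proof of ε-Convergence for the Quadratic Exterior Penalty Function

Claude

*Autonomous unpublished manuscript*

When the Lagrangian has a saddle point, a theorem of Truemper gives an explicit weight at which every maximizer of the quadratic exterior penalty function violates each constraint by at most ε. This note proves the theorem, with the same hypotheses and the same constant, by one chain of inequalities and one sum of squares. A nonconcave example shows that the constant cannot be lowered under these hypotheses.

## Introduction

Let $f,g_1,\dots,g_m$ be arbitrary real-valued functions on $E^n$, with $m\ge1$. The problem to be solved is

$$\max\ f(x) \tag{1}$$

$$\text{subject to}\quad g_i(x)\ge0,\qquad i=1,\dots,m. \tag{2}$$

Write $F$ for its feasible set and $v_i(x)=\max(0,-g_i(x))$ for the violation of constraint $i$. The linear and quadratic exterior penalty functions with weight $r$ are

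$$C_1(x,r)=f(x)-r\sum_i v_i(x),\qquad C_2(x,r)=f(x)-r\sum_i v_i(x)^2.$$

A pair $(x^0,u^0)$ with $u^0\ge0$ is a *saddle point* of the Lagrangian $L(x,u)=f(x)+\sum_i u_ig_i(x)$ if

$$L(x^0,u)\ge L(x^0,u^0)\ge L(x,u^0)\qquad\forall u\ge0,\ \forall x\in E^n. \tag{3}$$

Suppose that such a pair exists and that $r_0>\max_i u_i^0$. Truemper [4, Theorem 1] showed that the weight $r_0h/\epsilon$, where $h=(\sqrt m+1)/2$, keeps all violations at a maximizer of $C_2$ within $\epsilon$. This is Theorem 1 below, and we derive it directly from (3) without any auxiliary result. For completeness, we also prove his lemma on $C_1$ and his extension to rescaled constraints.

The proof in [4] has several stages. It quotes the optimality and complementary slackness properties of saddle points, and obtains finite convergence of $C_1$ through a general criterion. It then argues by contradiction, dividing the violations into large and small ones and estimating the two groups separately.

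The closest short argument known to us is that of Tran-Dinh [3, Lemma 1], given for convex problems. He starts from the equality of the saddle value and the optimal value, and bounds the Euclidean norm of the violation. At an exact maximizer his bound gives $\|v\|\le\|u^0\|/r$ in our notation, which leads to $\sqrt m$ in place of $h$, a larger constant for $m\ge2$. His lemma also contains a completed square centered at the multiplier. Read coordinatewise, it would give $h$, although he does not draw that conclusion. For concave programs, the same geometry follows from Rockafellar's interpretation of the multiplier update as a proximal step [2].

Completing the square is therefore a known device. The further simplification here is to treat $C_2(x^0,r)$ as a value of the Lagrangian, so that (3) applies to it as it stands. Feasibility of $x^0$, optimality of $x^0$ and complementary slackness then need neither proof nor citation.

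## Linear Exterior Penalty Function

This section reproves [4, Lemma 1]. Exact penalization by $C_1$ goes back to Eremin and to Zangwill [5]; see [1] for its history. Nothing in this section is used for Theorem 1.

**Definition 1.** *A penalty function has finite convergence at weight $r_0$ if, at that weight, it attains its maximum and all of its maximizers solve (1)–(2).*

Since a penalty function agrees with $f$ on $F$, this is equivalent to the definition in [4].

**Lemma 1.** *If $(x^0,u^0)$ is a saddle point of $L$ and $r_0>\max_i u_i^0$, then $C_1$ has finite convergence at weight $r_0$.*

*Proof.* Set $s_i=r_0$ if $g_i(x^0)<0$, and $s_i=0$ otherwise. By (3) and $g_i\ge-v_i$, every $x$ satisfies

$$C_1(x^0,r_0)=L(x^0,s)\ge L(x,u^0)\ge f(x)-\sum_i u_i^0v_i(x)\ge C_1(x,r_0).$$

The last inequality is strict if $x\notin F$. So $x^0$ is a maximizer and all maximizers are feasible. As $C_1=f$ on $F$, they solve (1)–(2). Q.E.D.

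## Quadratic Exterior Penalty Function

We now come to the main result. Its conclusion is the property called *ε-convergence* in [4].

**Theorem 1** (Truemper). *Let $(x^0,u^0)$ be a saddle point of $L$, let $r_0>\max_i u_i^0$ and $\epsilon>0$, and suppose that*

$$r\ge r_0h/\epsilon,\qquad h=(\sqrt m+1)/2.$$

*Then every maximizer $x^*$ of $C_2(\cdot,r)$ satisfies $g_j(x^*)\ge-\epsilon$ for all $j$.*

*Proof.* Since $v_i(x)g_i(x)=-v_i(x)^2$, we have $C_2(x,r)=L(x,rv(x))$ for all $x$. Put $y_i=v_i(x^*)$. Then

$$f(x^*)-r\sum_i y_i^2\ \ge\ L(x^0,rv(x^0))\ \ge\ L(x^*,u^0)\ \ge\ f(x^*)-r_0\sum_i y_i. \tag{4}$$

The first inequality is $C_2(x^*,r)\ge C_2(x^0,r)$, the second is (3), and the third uses $g_i(x^*)\ge-y_i$ and $0\le u_i^0\le r_0$. Thus $r\sum_i y_i^2\le r_0\sum_i y_i$, and for each $j$,

$$(2ry_j-r_0)^2\ \le\ \sum_i(2ry_i-r_0)^2\ =\ mr_0^2+4r\Big(r\sum_i y_i^2-r_0\sum_i y_i\Big)\ \le\ mr_0^2. \tag{5}$$

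Taking square roots gives $-g_j(x^*)\le y_j\le r_0(\sqrt m+1)/(2r)\le\epsilon$. Q.E.D.

The case of equality in (5) shows that no smaller weight works for all problems covered by the theorem.

**Proposition 1.** *Let $m\ge1$, $r_0>0$, $\epsilon>0$ and $0<r<r_0h/\epsilon$. There is a problem (1)–(2), with $n=1$ and smooth nonconcave functions, such that $L$ has a saddle point with $\max_i u_i^0<r_0$ and some maximizer of $C_2(\cdot,r)$ violates a constraint by more than $\epsilon$.*

*Proof.* Choose $a$ with $r\epsilon/h<a<r_0$. Put $w_1=ah/r$, and $w_i=a/(2r)$ for $i\ge2$. Then $\sum_i(2rw_i-a)^2=ma^2$, which on expansion gives $r\sum_i w_i^2=a\sum_i w_i$. Call this positive number $K$, and define

$$f(x)=K\sin^4x,\qquad g_i(x)=-w_i\sin^2x,\qquad u^0=(a,\dots,a).$$

For all $x$ and $u$ we have $L(x,u^0)=K(\sin^4x-\sin^2x)\le0=L(0,u)$, so $(0,u^0)$ is a saddle point. The function $C_2(\cdot,r)$ is identically zero. Hence $\pi/2$ is a maximizer, and $g_1(\pi/2)=-ah/r<-\epsilon$. Q.E.D.

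The calculation (5) also yields the extension in [4, Theorem 2]. Let each $q_i$ be strictly increasing with $q_i(0)=0$, and measure the violations by $\tilde v_i(x)=-q_i(-v_i(x))\ge0$. Let $\tilde C_1$ and $\tilde C_2$ be $C_1$ and $C_2$ with $\tilde v_i$ in place of $v_i$. (Formula (21) of [4] is printed without the minus sign that a penalty term requires; we restore it.)

**Theorem 2** (Truemper). *Suppose that $\tilde C_1$ has finite convergence at a weight $r_0\ge0$. Given $\epsilon>0$, put $\epsilon_i=-q_i(-\epsilon)>0$ and $r=r_0h/\min_i\epsilon_i$. Then every maximizer $x^*$ of $\tilde C_2(\cdot,r)$ satisfies $g_j(x^*)\ge-\epsilon$ for all $j$.*

*Proof.* If $r_0=0$, both penalty functions equal $f$, so $x^*$ is feasible by hypothesis. Otherwise let $\bar x$ be a maximizer of $\tilde C_1(\cdot,r_0)$, and put $y_i=\tilde v_i(x^*)$. Since $\bar x$ is feasible,

$$f(x^*)-r\sum_i y_i^2\ \ge\ f(\bar x)\ \ge\ f(x^*)-r_0\sum_i y_i.$$

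So (5) holds, and $y_j\le r_0h/r\le\epsilon_j$. This says that $q_j(-v_j(x^*))\ge q_j(-\epsilon)$, and strict monotonicity gives $v_j(x^*)\le\epsilon$. Q.E.D.

We close with an interpretation of the constant. By (5), the violation vector in Theorem 1 lies in a ball of radius $\sqrt m\,r_0/(2r)$ whose center has all coordinates equal to $r_0/(2r)$. The largest coordinate attained in that ball is the sum of these two numbers, which is $r_0h/r$.

## References

1. Burke, J. V., "An Exact Penalization Viewpoint of Constrained Optimization," *SIAM Journal on Control and Optimization*, Vol. 29, No. 4 (1991), pp. 968–998.
2. Rockafellar, R. T., "Augmented Lagrangians and Applications of the Proximal Point Algorithm in Convex Programming," *Mathematics of Operations Research*, Vol. 1, No. 2 (1976), pp. 97–116.
3. Tran-Dinh, Q., "Proximal Alternating Penalty Algorithms for Nonsmooth Constrained Convex Optimization," arXiv:1711.01367.
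4. Truemper, K., "Note on Finite Convergence of Exterior Penalty Functions," *Management Science*, Vol. 21, No. 5 (1975), pp. 600–606.
5. Zangwill, W. I., "Non-Linear Programming via Penalty Functions," *Management Science*, Vol. 13, No. 5 (1967), pp. 344–358.
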